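# Geodesic Caps minimize the first Buckling Eigenvalue on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove in every dimension that geodesic caps minimize the buckling load of a clamped plate among all open subsets of the sphere $S^n$ with given measure, provided that this measure is at most half of the total one. Up to nullsets, caps are the only minimizers. For large $n$ the result extends to the fraction $1-13/n$ of the sphere. For $n\le9$ we obtain a sharp comparison with the first Dirichlet eigenvalue on every closed manifold with $\operatorname{Ric}\ge n-1$, and a quadratic stability estimate on the sphere.

## 1 Introduction

By the theorem of Faber and Krahn, the ball has the least first Dirichlet eigenvalue $\lambda(\Omega)$ among all sets of given measure. On the unit sphere $S^n$ the same is true of geodesic caps [13, 6]. P. Bérard and D. Meyer [3] extended the comparison with caps to manifolds with $\operatorname{Ric}\ge n-1$.

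This work treats the corresponding question for the buckling load
$$\Lambda(\Omega):=\min_{0\ne u\in H^{2,2}_0(\Omega)}\mathcal J(u),\qquad \mathcal J(u):=\frac{\int|\Delta u|^2}{\int|\nabla u|^2}.$$
In $\mathbb R^n$, the optimality of the ball was conjectured by G. Pólya and G. Szegő [12]. Szegő's argument requires an eigenfunction of one sign, which need not exist.

M. S. Ashbaugh and D. Bucur [2] found an optimal domain among simply connected plane sets. K. Stollenwerk [14] proved the existence of an optimal domain inside a large ball for $n\in\{2,3\}$, and later in all dimensions [15]. J. Lamboley and M. Nahon [9] studied its boundary. The Euclidean conjecture has now been proved by G. Dai, Y. Sun and Y. Zhang [4, 5], who build on a planar argument announced by Tang and Zhang. See also [11], where an independent proof by S. Zhang is reported.

On the sphere, the buckling eigenvalues of caps are studied in [7], and the vibrating plate is treated in [8]. We know of no isoperimetric theorem for the buckling load. We prove that a nonempty open set $\Omega\subset S^n$, $n\geq2$, and a cap $B_R$ of the same measure satisfy
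$$\Lambda(\Omega)\ge\Lambda(B_R)\qquad\text{whenever}\qquad \frac{|\Omega|}{|S^n|}\le\max\Big\{\frac12,\,1-\frac{13}{n}\Big\},\tag{1}$$
with equality only for caps, up to nullsets (Theorem 4). No regularity or connectedness is assumed, and $\Omega$ need not lie in a hemisphere. The Euclidean inequality is the limit of (1) as the measure tends to zero.

For $n\le9$ and at most half the measure we prove more, namely
$$\Lambda(\Omega)-\Lambda(B_R)\ge\lambda(\Omega)-\lambda(B_R)\ge0 .$$
This holds on every closed manifold with $\operatorname{Ric}\ge n-1$ if measures are normalized (Theorem 2). We leave open whether caps stay optimal beyond the range in (1).

Two arguments complement each other. The first one (Sections 2–4) turns a deflection $u$ into a Dirichlet test function $v(u,|\nabla u|)$ and compares the energies up to two divergence terms. This scheme is due to Tang and Zhang and to [4], and we arrange the pointwise identity as in [11]. In [4] the decisive sign is obtained from expansions over the zeros of Bessel functions. We obtain it from the convexity of a quotient of two eigenfunctions.

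The scheme fails in high dimensions, already in $\mathbb R^n$ [4]. There we follow [14] in concentrating on the minimizing function, and consider the problem
$$\boxed{\ \text{Minimize }\mathcal J(u)\text{ among all }0\neq u\in H^{2,2}(S^n)\text{ with }|\{u\ne0\}|\le|B_R|.\ }\tag{P}$$
In Section 5 we sum the second variation of (P) over the conformal vector fields of the latitude spheres. Such sums were used by Lawson and Simons [10] and by Xin [16] to prove instability. Here they force the minimizer to be radial.

## 2 The Eigenfunctions of a Cap

In this section we collect concavity properties of radial eigenfunctions.

Let $N=n-1$, let $r$ be the distance to the centre of $B_R$, and put
$$c=\cos r,\quad s=\sin r,\quad c_0=\cos R,\quad s_0=\sin R,\quad x=c-c_0\in[0,x_1],\quad x_1=1-c_0 .$$
Thus $x=0$ is the boundary and $x=x_1$ is the centre. A prime denotes $d/dx$, so that $c'=1$, $(s^2)'=-2c$ and $\partial_r=-s\,d/dx$.

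Let $V$ and $G$ be positive first Dirichlet eigenfunctions of the caps of radius $R$ in $S^n$ and $S^{n+2}$, with eigenvalues $\lambda$ and $\mu$. They are analytic on $[0,x_1]$ and solve
$$s^2\Phi''-dc\,\Phi'+\ell\Phi=0,\qquad\Phi(0)=0,\tag{2}$$
with $(d,\ell)=(n,\lambda)$ and $(n+2,\mu)$, respectively. From $(s^d\Phi')'=-\ell s^{d-2}\Phi$ we get $\Phi'>0$ on $[0,x_1]$. Moreover, $\ell>d$ exactly if $R<\pi/2$. We set
$$U=\int_0^xG,\qquad W=sG=-U_r,\qquad\Lambda_R=\mu+n .$$
By (2), $\Delta U+\Lambda_RU$ is constant and $\Delta W+(\Lambda_R-N/s^2)W=0$. Hence
$$\Lambda(B_R)\le\mathcal J(U)=\Lambda_R.\tag{3}$$

**Lemma 1.** *Let $\mathcal W\in C[0,x_1]\cap C^1(0,x_1)$ vanish at $0$, at $x_1$ and at some $x_0\in(0,x_1)$. Suppose that $\mathcal W'$ has the sign of a smooth function $\varrho$ which satisfies $\varrho''>0$ at each critical point. Then $\mathcal W>0$ in $(0,x_0)$ and $\mathcal W<0$ in $(x_0,x_1)$.*

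*Proof.* By Rolle's theorem, $\varrho$ has a zero on each side of $x_0$. Its only critical point is a minimum, so its signs are $+,-,+$. ∎

**Lemma 2.** *Let $R<\pi/2$, $\Phi\in\{V,G\}$ and $P=\Phi/\Phi'$.*

*(a) We have $P(0)=0$, $P'(0)=1$, $P''<0$, $cP'>P$ and $P'\ge P'(x_1)=\dfrac{2+d^2/\ell}{d+2}$.*

*(b) The function $1/P-1/x$ is nonincreasing and tends to $dc_0/(2s_0^2)$ at $x=0$.*

*Proof.* (a) Equation (2) reads $s^2(1-P')=dcP-\ell P^2$. This equation and its derivative give $P(x_1)=d/\ell$ and the value of $P'(x_1)$. Write $\ell=\nu(\nu+d-1)$ with $\nu>1$. A second differentiation gives
$$-s^2P'''+(4c-dc+2\ell P)P''=2(1-\nu P')\big(1+(\nu+d-1)P'\big).$$
Since $d^2/(d+\nu-1)\ge d-\nu+1$, we have $\nu P'(x_1)>1$, and therefore $P''(x_1)<0$. At a last zero of $P''$ we would have $P'''\le0$ and $\nu P'>1$, which contradicts the equation. Finally, $(cP'-P)'=cP''<0$, and $cP'-P$ equals $2(1-d/\ell)/(d+2)>0$ at $x_1$.

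(b) Let $g$ be the value of $1/P-1/x$ at an interior point $x_0$. By (a), $g>0$. Put $\Psi=xe^{gx}$ and $\mathcal W=s^d(\Phi'\Psi-\Phi\Psi')$. Then $\mathcal W'$ has the sign of the strictly convex polynomial
$$dc(1+gx)-s^2(2g+g^2x)-\ell x .$$
By Lemma 1, $\Phi/\Psi$ is maximal at $x_0$. So $\log(\Phi/x)$ lies below its tangent lines and is concave. The limit follows from (2). ∎

**Lemma 3.** *For every $R\in(0,\pi)$,*
$$\Lambda_R\le n+\Big(1+\frac2n\Big)\lambda+\frac2n(\lambda-n)_+ .\tag{4}$$
*If $R<\pi/2$, then*
$$(1-c_0)^2\ge\frac{n^2(n+2)}{\lambda(2\lambda+n^2)}.\tag{5}$$

*Proof.* Let $\vartheta=1+2(1-n/\lambda)_+/(n+2)$. Then $VV''\le\frac n2(\vartheta-1)V'^2$. For $\lambda>n$ this is Lemma 2(a). For $\lambda\le n$, the identity $(s^{n+2}V'')'=(n-\lambda)s^nV'$ gives $V''\le0$. Consequently $\Psi=V^\vartheta$ satisfies
$$s^2\Psi''-(n+2)c\Psi'\ge-\vartheta(1+2/n)\lambda\Psi .$$
Multiplying by $s^nG$ and integrating, we get $\mu\le\vartheta(1+2/n)\lambda$, which is (4).

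Lemma 2(b) says that $P'\ge P^2/x^2$. For $\Phi=V$ and $x=x_1$ this is (5). ∎

From now on $P=G/G'$, $Z=1/P$ and $w=xZ$. We normalize $V$ so that
$$\omega:=V/G\qquad\text{satisfies}\qquad\omega(0)=s_0 .$$
By (2), $\omega'(0)=-c_0/s_0$. The next lemma is the key to Section 3.

**Lemma 4.** *If $R<\pi/2$, then $\omega$ is convex and $\omega'<0$ in $(0,x_1)$.*

*Proof.* With $\delta=\mu-\lambda$ we have
$$\mathcal L\omega:=s^2\omega''+(2s^2Z-nc)\omega'+(2cZ-\delta)\omega=0 .$$
The function $s^nG^2\omega'$ vanishes at both endpoints. Its derivative has the sign of $\delta-2cZ$, which increases strictly by Lemma 2(a). Hence $\omega'<0$ and $\delta>0$.

Let $\psi=\alpha-\beta x$ be the tangent line of $\omega$ at an interior point $x_0$, so that $\alpha,\beta>0$. The derivative of $\mathcal W=s^nG^2(\psi'\omega-\psi\omega')$ has the sign of
$$\varrho=\mathcal L\psi=2B+n\beta c-\delta\psi,\qquad\text{where}\quad BP=\alpha c-\beta(1-cc_0).$$
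At a critical point of $\varrho$ we have $B'<0$. Since $BP$ is affine and increasing, this forces $B>0$, and then $PB''=-2B'P'-BP''>0$. Lemma 1 shows that $\psi/\omega$ is maximal at $x_0$. Thus $\psi\le\omega$. ∎

We define
$$T[\varphi]=G^{-2}\int_0^xG^2\varphi,\qquad I=T[1],\qquad J=\frac GU-Z,\qquad a=xJ,\qquad Q=c+s^2J .$$
Note that $T[\varphi]'+2Z\,T[\varphi]=\varphi$.

**Lemma 5.** *If $R<\pi/2$, then*

*(a) $1\le w\le1+\dfrac{(n+2)c_0x}{2s_0^2}$, $\quad\dfrac1w\le a\le1$, $\quad cQ\ge1$;*

*(b) $I'\ge\dfrac1{n+5}$, $\quad\dfrac{2I}x-I'\le\dfrac13$, $\quad I\le\dfrac x3$, $\quad(2T[c])''\le1$.*

*Proof.* Lemma 2 gives the bounds on $w$, as well as $w^{-2}\le P'\le w^{-1}$ and $P'\ge2/(n+4)$. On $[0,x]$ the function $P$ lies above its chord and below its tangent at $x$. Integrating $(\log G)'=1/P$, we obtain
$$\frac UG\ge\frac x{w+1},\qquad G^{-j}\int_0^xG^j\le\frac P{j+P'}\quad(j=1,2).$$
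Hence $P'/P\le J\le1/x$. Together with $cP'>P$, this proves (a). We also get
$$I'\ge\frac{P'}{2+P'}\ge\frac1{n+5}.\tag{6}$$
The function $h=x/(1+w)$ satisfies
$$h'+2Zh\ge\frac{2(1+w+w^2)}{(1+w)^2}\ge\frac32 .$$
So $I\le\frac23h$, which gives the next two inequalities in (b). Finally, $y_0=2T[c]$ solves $Py_0'+2y_0=2cP$. Differentiating twice, we find
$$P(y_0''-1)'+(2+2P')(y_0''-1)=2P''Zy_0+2(P'-1)\le0 .$$
Thus $P^2G^2(y_0''-1)$ is nonincreasing, and it vanishes at $0$. ∎

## 3 The Comparison Coefficients

We now construct the coefficient of the second order divergence term and prove the inequality on which Section 4 rests.

Write $m_\Phi=\Phi_r^2-\Phi\Phi_{rr}$. For $R\le\pi/2$ we define $\kappa$ by
$$N\kappa G^2=m_V-m_W,\tag{7}$$
and we put $b=(\omega^2-s^2)/2$. Then $b=O(x^2)$.

We have $m_W=G^2+s^2m_G$, and solutions of (2) satisfy $(s^{d-1}m_\Phi)'=-(d-1)s^{d-3}\Phi\Phi'$. It follows that
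$$s^2\kappa'+2s^2Z\kappa=c(2+N\kappa)-b'-2bZ.\tag{8}$$
By the normalization of $\omega$, the analytic function $\kappa G^2$ vanishes at $0$. So (8) shows that $\kappa$ is analytic on $[0,x_1]$, with $\kappa(0)=0$ and $\kappa'(0)=2c_0/(3s_0^2)$. Another form of (8) is
$$y:=s^2\kappa+b=T[f],\qquad f:=c\big(2+(n-3)\kappa\big).\tag{9}$$
Since $m_\Phi=-\Phi^2(\log\Phi)_{rr}$, definition (7) can also be written as
$$1+N\kappa=2b(cZ-s^2Z')+\omega'(c\omega+s^2\omega')-s^2\omega\omega''.\tag{10}$$
The quantities to be compared are
$$F=\frac{s(J\omega-\omega')}Q,\qquad S=1-F^2,\qquad\Xi=2\kappa-\frac{s^2\kappa'}Q,\qquad\gamma=2\sqrt{\frac{1+(N-1)\kappa}N}.$$
In the rest of this section $R<\pi/2$.

**Lemma 6.** *The function $K=2T[c]-b$ is strictly concave and $K(0)=0$. Furthermore:*

*(a) If $n\ge3$, then $c\kappa$ is increasing, $0\le\kappa\le\frac{n+3}{3n+7}$, $y\le fI$, and*
$$-s^2\kappa'\le c(H-2\kappa),\qquad H:=1-\frac{2+(n-3)\kappa}{n+5}\ge2\kappa .$$

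*(b) If $n=2$, then $0\le\kappa\le\frac57$, $y\le2cI$, and $-s^2\kappa'\le c(\frac57-\kappa)$.*

*Proof.* Since $b''=1+\omega'^2+\omega\omega''$, Lemmas 4 and 5 give $K''<0$ in $(0,x_1)$. Put $k=c\kappa$ and $z=T[k]$. By (9),
$$s^2\kappa=K+(n-3)z.\tag{11}$$

(a) Differentiating (11), we get
$$\Psi:=\frac{s^2}c\,k'=K'+(n-3)z'+k\Big(1+\frac1{c^2}\Big).$$
Also, $Pz''+(2+P')z'=P'k+Pk'$.

We have $k'(0)>0$. Suppose that $k'$ has a first zero $x_0<x_1$. At $x_0$ we have $z\le kI$, so $z'\ge kI'\geq kP'/(2+P')$ by (6). Hence $z''(x_0)\le0$ and $\Psi'(x_0)<0$.

Let $(x_0,x_2)$ be the maximal interval in which $k'<0$. Since $P'/(2+P')$ decreases, we have there
$$Pz''+(2+P')\big(z'-z'(x_0)\big)\le P'k(x_0)-(2+P')z'(x_0)\le0 .$$
So $z'\le z'(x_0)$. Each summand of $\Psi$ is therefore at most its value at $x_0$, and $K'$ is strictly smaller. Thus $\Psi(x_2)<0$. But $k'(x_2)=0$ or $s(x_2)=0$, a contradiction.

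So $k$ and $f$ increase. This gives $y\le fI$ and $y'=f-2Zy\ge fI'$. Since
$$-s^2\kappa'=b'-y'-2c\kappa\qquad\text{and}\qquad b'\le c,\tag{12}$$
the bound on $-s^2\kappa'$ follows from (6). At a maximum point of $\kappa$ we have $s^2\kappa'=0$. There $2\kappa\le H$, which means $\kappa\le(n+3)/(3n+7)$.

(b) Now (11) gives $s(s\kappa)'=\Psi:=K'+2Zz$. Suppose that $\kappa$ has a first zero $x_0\in(0,x_1)$. Then $z(x_0)>0$, $\Psi(x_0)\le0$ and $\Psi'(x_0)<0$. So $\kappa<0$ in a maximal interval $(x_0,x_2)$.

In this interval $G^2z$ decreases, and so does the positive function $Z/G^2$. Hence $Zz\le(Zz)(x_0)$ and $\Psi<0$. This contradicts $(s\kappa)(x_2)=0$.

Thus $\kappa\ge0$, $y\le2cI$ and $y'\ge2cI'-c\kappa\ge c(\frac27-\kappa)$. We conclude from (12) as before. ∎

Let $\omega_0=(1-cc_0)/s_0$ be the tangent line of $\omega$ at $0$. For $0<x<x_1$ we introduce
$$t=\frac x{cx+s^2},\qquad q=\frac{s^2}{cx},\qquad\xi=\frac{c_0x}{s_0^2},\qquad F_0=\sqrt{1-t^2}.$$
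Direct computation gives
$$c=\frac{c_0+t}{1+c_0t},\quad ct=\frac1{1+q},\quad F_0=\frac s{\omega_0},\quad\xi=\frac{c_0t}{1+c_0t}\le\frac1{2+q},\quad tQ=1-(1-a)(1-ct).$$
In particular $c-t=c_0(1-ct)>0$ and $a\le tQ\le1$.

**Lemma 7.** *In $(0,x_1)$ we have*

*(a) $0<F\le F_0$ and $Q^2S\ge1-(1-a)^2(1-ct)$;*

*(b) $s^2\kappa'\le c_0(1-ct)(2+N\kappa)-2s^2Z\kappa$;*

*(c) $(\omega/\omega_0)^2\ge1+(\rho(\kappa)-1)t^2$, where $\rho(\kappa)=\dfrac{8(n+2)(1+N\kappa)}{(n+4)^2}$.*

*Proof.* By Lemma 4,
$$\omega\ge\omega_0,\qquad-c_0/s_0\le\omega'\le0,\qquad\omega-x\omega'\le s_0 .$$

(a) The expression $x(J\omega-\omega')=a(\omega-x\omega')-(1-a)x\omega'$ does not decrease if we replace $\omega$ by $\omega_0$. Hence $F\le(1-t/Q)/F_0\le F_0$, and
$$Q^2S\ge1-\frac{(1-tQ)^2}{1-t^2}.$$
Now use $1-ct\le1-t^2$.

(b) We have $b\ge0$ and $cZ-s^2Z'\le Z(c+s^2/x)=Z/t$. So (10) yields
$$2bZ\ge t(1+N\kappa)-t\omega'(c\omega+s^2\omega').\tag{13}$$
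Therefore the right hand side of (8) is at most
$$(c-t)(1+N\kappa)-\omega'(1-ct)(\omega-x\omega')\le c_0(1-ct)(2+N\kappa).$$

(c) Since $c\omega+s^2\omega'\ge t\omega_0>0$, inequality (13) gives $2b\ge(1+N\kappa)tx/w$. Hence
$$\frac{\omega^2}{\omega_0^2}=(1-t^2)\Big(1+\frac{2b}{s^2}\Big)\ge1-t^2+\frac{(1+N\kappa)t^2}{w(1-\xi)}.$$
Finally, $w(1-\xi)\le(1+\frac{n+2}2\xi)(1-\xi)\le\frac{(n+4)^2}{8(n+2)}$. ∎

**Definition 1.** We call $R<\pi/2$ *admissible* if $n\le9$, or if $n=10,11,12$ and $c_0\le0.84,\ 0.41,\ 0.14$, respectively.

**Theorem 1.** *If $R$ is admissible, then $\Xi^2\le\gamma^2S$ in $(0,x_1)$.*

*Proof.* We fix $x$. Steps 1–3 bound $\Xi$ from above, and Step 4 bounds it from below. For $n=2$ we have $\gamma=2$, and Lemma 5(a) gives
$$1-a\le\min\{\tfrac12,2ct\},\qquad\text{so that}\qquad tQ\ge\tfrac58.\tag{14}$$

*Step 1. If $\Xi\ge0$, then $\Xi(\Xi+\frac98)\le\gamma^2$.*

For $n=2$, Lemma 6(b) gives $\Xi\le\frac{10}7$, which suffices. For $n\ge3$, Lemma 6(a) and $cQ\ge1$ give
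$$-\frac{s^2\kappa'}Q\le\min\{s^2\kappa,\ c^2(H-2\kappa)\}\le c^2s^2(H-\kappa)\le\frac{H-\kappa}4 .$$
So $\Xi\le(7\kappa+H)/4$. This affine function of $\kappa\in[0,\frac38]$ is at most $\frac14$ at $\kappa=0$ and at most $\frac{27}{32}$ at $\kappa=\frac38$. On the other hand, $\gamma^2\ge\frac4{11}(1+10\kappa)$. The claim holds at both endpoints and follows by convexity.

*Step 2. We have*
$$\Xi\le1-\frac\omega{\omega_0}\frac F{F_0}+tL,\tag{15}$$
*where $L=f/3$ for $n\ge3$ and $L=2$ for $n=2$.*

From $Q\Xi=2Js^2\kappa-(s^2\kappa)'$ and $s^2\kappa=y-b$ we get
$$\Xi=1-\frac\omega sF+\frac{2(J+Z)y-f}Q .$$
By Lemma 5, $2(J+Z)I-1=2JI-I'\le a/3$. So Lemma 6 bounds the last numerator by $fa/3$ if $n\ge3$, and by $\frac23a+\frac57$ if $n=2$. Now use $a\le tQ$ and (14).

*Step 3. We have $\Xi\le\gamma\sqrt S$.*

Suppose the contrary. Step 1 then gives $\frac98\sqrt S<\gamma F^2$. Since $F\le F_0$ and $t\le\sqrt S$,
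$$1-\frac F{F_0}=\frac{S-t^2}{F_0(F_0+F)}\le\frac89\gamma(\sqrt S-t).$$
We will show that
$$\varepsilon:=1+t(L-\gamma)_+\le\min\{\tfrac98,\ \omega/\omega_0\}.\tag{16}$$
Then (15) yields the contradiction $\Xi\le1-\varepsilon+\gamma(\sqrt S-t)+tL\le\gamma\sqrt S$.

For $n=2$, (16) is trivial. For $n\ge3$ we freeze $c$ and $t$ and regard $D(\kappa)=L-\gamma$ as a convex function of $\kappa$. If $n\le8$, then $D(0)<0$ and $D(\frac38)<0$, and (16) follows.

Let $9\le n\le12$. Then $\kappa\le0.36$. By Step 1,
$$t^2\le S<\frac{\Xi}{\Xi+9/8}\le\frac37,$$
so $t<\frac23$. This bounds $c=(c_0+t)/(1+c_0t)$ as follows.

| $n$ | upper bound for $c$ | upper bound for $D(0.36)$ |
|---|---|---|
| 9 | $1$ | $1.387c-1.326$ |
| 10 | $\min\{0.966,\ 0.84+0.3t\}$ | $1.507c-1.313$ |
| 11 | $\min\{0.85,\ 0.41+t\}$ | $1.627c-1.302$ |
| 12 | $0.74$ | $1.747c-1.293$ |

In each row $D(0)<0$ and $D(\frac17)<0$, so we may assume $\kappa\ge\frac17$. For $n=9$ we even have $D(\frac14)<0$ and may assume $\kappa\ge\frac14$. In that case $s^2\kappa\le y\le fx/3$ implies $1/t\le c+f/(3\kappa)\le\frac{17}3$.

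In all four cases the table now gives
$$D(0.36)\le\min\{0.15,\ 0.45t\}.$$
In particular $\varepsilon\le1.1$. Furthermore, $\rho(\frac17)\ge1$, $\rho(0.36)\ge2$ and $(1+0.45t^2)^2\le1+t^2$. Thus
$$(1+tD(\kappa)_+)^2\le1+(\rho(\kappa)-1)t^2$$
holds at $\kappa=\frac17$ and at $\kappa=0.36$. By convexity it holds in between, and Lemma 7(c) proves (16).

*Step 4. We have $-\Xi\le\gamma\sqrt S$.*

Put $Y=-Q\Xi=(s^2\kappa)'-2Js^2\kappa$ and $k=c\kappa$. We may assume $Y>0$. Lemma 7(b) and $w+a\ge2$ give
$$Y\le\frac{2c_0q}{1+q}-Ck,\qquad C=2+4q-\frac{Nq}{1+q}.\tag{17}$$
Here $C>0$ because $N\le11$. For $n=2$, (17) gives $Y\le2(1-ct)$, while Lemma 7(a) and (14) give $Q^2S\ge1-ct$. This settles $n=2$.

Let $n\ge3$. By Lemma 5(a), $w\le1+7/(2+q)$, so $1-a\le7/(9+q)$. Hence
$$(1-2a)q\le\frac{q(5-q)}{9+q}\le0.6,\qquad Q^2S\ge1-\frac{49q}{(9+q)^2(1+q)}\ge0.72 .$$
In (11) we have $xK'\le K\le s^2\kappa$ and $z'\le k$. Therefore
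$$Y\le k\big(n-3+(1-2a)q\big)\le(N-1.4)k.\tag{18}$$
Eliminating $k$ from (17) and (18), we obtain
$$Y\le\frac{2c_0(N-1.4)q}{N+0.6+4.6q+4q^2}\le\frac{c_0(N-1.4)}{2.3+2\sqrt{N+0.6}} .$$
So $Y\le0.81$ for $N\le8$, $Y\le0.752$ for $N=9$, and $Y\le0.41$ for $N=10,11$. In each case
$$NY^2\le2.88(1+1.04Y).$$
By (18), $(N-1)\kappa\ge1.04Y$. Thus $Y^2\le0.72\gamma^2\le\gamma^2Q^2S$. ∎

**Remark 1.** For $R=\pi/2$ we may take $V=G=x$. Then $\omega=1$, $\kappa=\Xi=0$ and $F=s$. So Theorem 1 holds for the hemisphere in every dimension.

## 4 Comparison of the Buckling and the Dirichlet Eigenvalue

Let $\mathcal M$ be a closed connected $n$-dimensional Riemannian manifold with $\operatorname{Ric}\ge n-1$. Let $\Omega\subset\mathcal M$ be open with $|\Omega|/|\mathcal M|=|B_R|/|S^n|$. The Bérard–Meyer theorem [3] states that $\lambda(\Omega)\ge\lambda(B_R)=\lambda$. We transfer it to the buckling load.

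**Theorem 2.** *Suppose that $R$ is admissible or $R=\pi/2$. Then $\Lambda(B_R)=\Lambda_R$ and*
$$\Lambda(\Omega)-\Lambda(B_R)\ge\lambda(\Omega)-\lambda(B_R)\ge0 .$$

*Proof.* Define $\beta=G(b'+2bZ+Nc\kappa)$. By the definition of $b$ and by (8), respectively,
$$W\beta=WW_r-VV_r+N\kappa W^2\cot r,\tag{19}$$
$$\beta=2\big(1+(N-1)\kappa\big)W\cot r+2\kappa W_r+W\kappa_r.\tag{20}$$
Since $(\log(U/W))'=Q/s^2>0$, every pair of positive numbers can be written uniquely as
$$(u,p)=A\,(U(r),W(r)),\qquad A>0,\quad0<r<R .$$
In this way $v=AV(r)$, $A\beta(r)$ and $\kappa(r)$ become functions of $(u,p)$, which we call $v$, $\beta$ and $\kappa$. From $p\,\partial_px=-s^2/Q$ and $v=p\omega/s$ we get
$$v\ge p,\qquad v_p=F,\qquad2\kappa+p\kappa_p=\Xi .$$

Near $p=0$, $u>0$, the three functions are smooth in $(u,p^2)$. For $p>0$ they are smooth up to $u=0$, where $\beta=\kappa=0$. We extend $v$ and $\kappa$ evenly in $u$, and $\beta$ oddly.

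Now let $u\in C_c^\infty(\Omega)$ and $p=|\nabla u|$. By homogeneity, $v$, $\beta$ and $\kappa\nabla u$ are Lipschitz functions of $(u,\nabla u)$. So $v\in H^{1,2}_0(\Omega)$, and
$$\Theta=\beta\nabla u+\kappa\big(\Delta u\,\nabla u-D^2u\,\nabla u\big)$$
is a Lipschitz vector field. We claim that almost everywhere
$$\mathcal P:=|D^2u|^2+\operatorname{Ric}(\nabla u,\nabla u)-\Lambda_Rp^2-|\nabla v|^2+\lambda v^2+\operatorname{div}\Theta\ge0.\tag{21}$$

Almost everywhere in $\{u=0\}\cup\{p=0\}$ all terms except $\lambda v^2$ vanish. By symmetry it remains to consider a point with $u,p>0$, and by homogeneity we may assume $A=1$ there.

Let $e=\nabla u/p$ and $X=D^2u(e,e)$. Let $\zeta$ be the component of $D^2u\,e$ in $e^\perp$. Let $\tau$ and $\mathcal S$ be the trace and the tracefree part of $D^2u$ on $e^\perp$. Then
$$\begin{aligned}
|D^2u|^2&=X^2+2|\zeta|^2+\tau^2/N+|\mathcal S|^2,\\
|\nabla v|^2&=(pv_u+v_pX)^2+v_p^2|\zeta|^2,\\
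\operatorname{div}\Theta&=\beta(X+\tau)+p(p\beta_u+\beta_pX)+p^2\kappa_u\tau+\Xi(X\tau-|\zeta|^2)\\
&\quad+\kappa\big(\tfrac{N-1}N\tau^2-|\mathcal S|^2-\operatorname{Ric}(\nabla u,\nabla u)\big).
\end{aligned}$$
Consequently
$$\mathcal P=\mathcal P_0(X,\tau)+(1+S-\Xi)|\zeta|^2+(1-\kappa)\big(|\mathcal S|^2+\operatorname{Ric}(\nabla u,\nabla u)-Np^2\big).$$
Here $\mathcal P_0$ is a quadratic polynomial, independent of $\mathcal M$, with leading part $SX^2+\Xi X\tau+\frac14\gamma^2\tau^2$.

We show that $\mathcal P_0$ and its gradient vanish at $(X_0,\tau_0)=(-W_r,-NW\cot r)$. These are the values belonging to the function $U$ on $S^n$. For any function $\varphi(u,p)$, the derivative along $A=1$ is $\varphi_r=-p\varphi_u-X_0\varphi_p$.

- For $u=U$ on $S^n$, (19) gives $\Theta=V\nabla V-W\nabla W$. Hence
$$\mathcal P_0=V(\Delta V+\lambda V)-W\big(\Delta W+(\Lambda_R-N/s^2)W\big)=0 .$$
- The equation $\partial_\tau\mathcal P_0=0$ is (20).
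- We have $\partial_X\mathcal P_0=-2W_r+2v_pV_r+\partial_p(p\beta)-N\cot r\,\partial_p(p^2\kappa)$. We multiply (19) by $A^2$, differentiate in $p$, and use $v=AV$ and $p=AW$. This gives
$$\partial_X\mathcal P_0=(m_V-m_W-N\kappa G^2)\,\partial_pr,$$
which vanishes by (7).

Theorem 1 and Remark 1 now imply $\mathcal P_0\ge0$. Since $\kappa\le1$, we also have $\Xi\le\gamma\sqrt S\le2\sqrt S\le1+S$. This proves (21).

Integrating (21) and using Bochner's formula, we obtain
$$\int|\Delta u|^2-\Lambda_R\int|\nabla u|^2\ge\int|\nabla v|^2-\lambda\int v^2\ge(\lambda(\Omega)-\lambda)\int|\nabla u|^2 .$$
By density, $\Lambda(\Omega)-\Lambda_R\ge\lambda(\Omega)-\lambda$. For $\Omega=B_R$ this and (3) give $\Lambda(B_R)=\Lambda_R$. ∎

## 5 Symmetry of the Minimizers in High Dimensions

In this section $n\ge10$ and $R\in(0,\pi)$. We first derive an inequality for the solutions of (P), and then show that it forces them to be radial.

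The competitors in (P) vanish on a set of measure at least $|S^n\setminus B_R|$. So a normalized minimizing sequence is bounded in $H^{2,2}(S^n)$. By Rellich's theorem and Fatou's lemma, (P) has a solution $u$. We put
$$\Lambda_*=\mathcal J(u)\le\Lambda_R,\qquad\mathcal O=\{u\ne0\},\qquad E(\varphi)=\int|\Delta\varphi|^2-\Lambda_*\int|\nabla\varphi|^2 .$$
We choose a pole $o$ which minimizes $\int_{\mathcal O}\operatorname{dist}(o,\cdot)$ and use polar coordinates $(r,\theta)\in(0,\pi)\times S^N$ about it. Differentiation in $o$ gives
$$\int_{\mathcal O}\theta=0.\tag{22}$$
We write $\nabla_\theta$ for the covariant derivative of the unit sphere $S^N\subset\mathbb R^n$, and in this section $L=-\Delta_\theta$.

**Lemma 8.** *Let $\zeta=s^{-1}\nabla_\theta u$ and $\eta=2/(n-3)$. Then*
$$\int_{S^n}|\zeta_r|^2+(1-\eta)\frac{|\nabla_\theta\zeta|^2}{s^2}+\Big(\frac{n-7}2-\eta\Big)\frac{|\zeta|^2}{s^2}+\Big(1-\frac{\Lambda_*}2\Big)|\zeta|^2\le0.\tag{23}$$

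*Proof.* Let $X_i=\nabla_\theta\theta_i$, $i=1,\dots,n$. Let $\phi^i_\varepsilon$ be the flow of $X_i$, acting on $\theta$ with $r$ fixed.

After a change of variables, $E(u\circ\phi_\varepsilon^i)$ is the integral of a quadratic form in $D^2u$ and $\nabla u/s$. The coefficients and their $\varepsilon$-derivatives are bounded. By Hardy's inequality, $u\circ\phi^i_\varepsilon\in H^{2,2}(S^n)$, and we obtain a smooth family of bounded quadratic forms on $H^{2,2}(S^n)$.

The measure of $\{u\circ\phi^i_\varepsilon\ne0\}$ has first derivative $N\int_{\mathcal O}\theta_i=0$ at $\varepsilon=0$, by (22). Its second derivative is $m_i=\int_{\mathcal O}\operatorname{div}(X_i\operatorname{div}X_i)$. Since $\operatorname{div}X_i=-N\theta_i$ and $\sum_i\theta_iX_i=0$, we have $\sum_im_i=0$.

As $0<|\mathcal O|<|S^n|$, there is a smooth vector field $X_0$, supported away from the poles, with $\int_{\mathcal O}\operatorname{div}X_0\ne0$. By the implicit function theorem, its flow restores the measure of $\mathcal O$ in a time of order $\varepsilon^2$. The minimality of $u$ gives
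$$\frac{d^2}{d\varepsilon^2}\Big|_0E(u\circ\phi^i_\varepsilon)+\alpha m_i\ge0$$
with a number $\alpha$ independent of $i$. Therefore
$$\mathcal Q(u):=\frac12\sum_i\frac{d^2}{d\varepsilon^2}\Big|_0E(u\circ\phi^i_\varepsilon)\ge0 .$$

It remains to identify the quadratic form $\mathcal Q$. Smooth functions vanishing near the poles are dense in $H^{2,2}(S^n)$, so we may compute with these. Since $\sum_iX_i^2=-L$,
$$\mathcal Q(u)=\sum_iE(X_iu)-E(u,Lu).$$
The operator of $E$ has the form $A_0+A_1L+s^{-4}L^2$, where $A_0$ and $A_1$ act on $r$ only. With the radial part $\Delta_r$ of the Laplacian,
$$A_1=-\Delta_rs^{-2}-s^{-2}\Delta_r-\Lambda_*s^{-2}.$$
Put $M=n-3$. Applied to the components of $\nabla_\theta\varphi=(X_i\varphi)_i\in\mathbb R^n$, the operator $L$ gives
$$L\nabla_\theta\varphi=\nabla_\theta(L-M)\varphi-2\theta\,L\varphi .$$
Hence
$$\sum_iX_i^*X_i=L,\qquad\sum_iX_i^*LX_i=L(L-M),\qquad\sum_iX_i^*L^2X_i=L(L-M)^2+4L^2 ,$$
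and so
$$\mathcal Q(u)=-M\langle u,A_1Lu\rangle+(4-2M)\int\frac{(Lu)^2}{s^4}+M^2\int\frac{|\zeta|^2}{s^2}.$$
Integration by parts and Bochner's formula on $S^N$ give
$$\langle u,A_1Lu\rangle=\int2|\zeta_r|^2-(2\cot^2r+\Lambda_*)|\zeta|^2,\qquad\int\frac{(Lu)^2}{s^4}=\int\frac{|\nabla_\theta\zeta|^2+(N-1)|\zeta|^2}{s^2}.$$
Thus $-\mathcal Q(u)/(2M)$ is the left hand side of (23). ∎

**Theorem 3.** *Let $n\ge10$, and suppose that*
$$\Big(1-\frac2{n-3}\Big)\lambda+\frac{n-5}2-\frac2{n-3}>\frac{\Lambda_R}2.\tag{24}$$
*Then $\Lambda_*=\Lambda_R$. For every solution of (P), the set $\mathcal O$ is a cap of radius $R$ up to a nullset.*

*Proof.* The function $|\zeta|$ belongs to $H^{1,2}(S^n)$ and vanishes almost everywhere outside $\mathcal O$. Spherical symmetrization [13, 6] gives
$$\int|\zeta_r|^2+\frac{|\nabla_\theta\zeta|^2}{s^2}\ge\int\big|\nabla|\zeta|\big|^2\ge\lambda\int|\zeta|^2 .$$
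Since $s\le1$ and $\Lambda_*\le\Lambda_R$, inequalities (23) and (24) force $\zeta=0$. Thus $u$ is radial.

We use $\sigma=|B_r|\in[0,|S^n|]$ as a variable, and let $\Pi(\sigma)$ be the perimeter of $B_r$. The flux $\Phi=\Pi u_r$ belongs to $H^{1,2}_0(0,|S^n|)$, and
$$\int|\Delta u|^2=\int\Phi_\sigma^2\,d\sigma,\qquad\int|\nabla u|^2=\int\Phi^2\Pi^{-2}\,d\sigma .$$

Let $(\sigma_1,\sigma_1+l)$ be a component of $\{\Phi\ne0\}$. Then $l=|B_{R'}|$ for some $R'\le R$. Since $\Pi_\sigma=N\cot r$ decreases, $\Pi^{-2}$ is strictly convex. Hence
$$h\longmapsto\int_0^l\Phi(\sigma_1+\sigma)^2\,\Pi(h+\sigma)^{-2}\,d\sigma,\qquad0\le h\le|S^n|-l,$$
attains its maximum only at an endpoint.

For an endpoint, the interval $(h,h+l)$ corresponds to a cap of radius $R'$. There the equation $\Phi_{\sigma\sigma}+\Lambda_{R'}\Pi^{-2}\Phi=0$ has the positive solution $\Pi W$. By Jacobi's criterion,
$$\int_{\sigma_1}^{\sigma_1+l}\Phi_\sigma^2\ge\Lambda_{R'}\int_{\sigma_1}^{\sigma_1+l}\Phi^2\Pi^{-2},$$
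and the inequality is strict unless the component is a cap.

Since $\Lambda_{R'}$ decreases strictly in $R'$, we get $\Lambda_*\ge\Lambda_R$. So equality holds, and $\{\Phi\ne0\}$ is a single cap of radius $R$. Up to a nullset this cap lies in $\mathcal O$, and $|\mathcal O|\le|B_R|$. ∎

## 6 The Optimal Domain

It remains to check that Theorems 2 and 3 together cover all dimensions.

**Theorem 4.** *Let $n\ge2$, and let $\Omega\subset S^n$ be open with*
$$0<\frac{|\Omega|}{|S^n|}\le\max\Big\{\frac12,\ 1-\frac{13}n\Big\}.$$
*If $|B_R|=|\Omega|$, then*
$$\Lambda(\Omega)\ge\Lambda(B_R)=\Lambda_R .$$
*If equality holds, then $\Omega$ is a geodesic cap up to a nullset.*

*Proof.* If (24) holds and $n\ge10$, the assertion follows from Theorem 3 and (3). Indeed, a first eigenfunction of $\Omega$ is a competitor in (P).

If Theorem 2 applies, it gives the inequality, and equality implies $\lambda(\Omega)=\lambda(B_R)$. The quantitative Faber–Krahn inequality [1, Theorem 1.1] states that
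$$\lambda(\Omega)-\lambda(B_R)\ge C(n,R)\inf_{o\in S^n}|\Omega\,\triangle\,B_R(o)|^2\tag{25}$$
with $C(n,R)>0$. So $\Omega$ is then a cap up to a nullset.

For $n\le9$, Theorem 2 applies to every $R\le\pi/2$.

For $\lambda\ge n$, inequality (4) shows that (24) follows from
$$\Big(\frac12-\frac2{n-3}-\frac2n\Big)\lambda>\frac32+\frac2{n-3}.\tag{26}$$
For $n=10,11,12$ this means $\lambda>125,\ \frac{77}3,\ \frac{31}2$, respectively. If it fails and $R<\pi/2$, then (5) gives $c_0<0.835,\ 0.409,\ 0.138$. So $R$ is admissible or $R=\pi/2$, and Theorem 2 applies.

Finally, let $n\ge13$. If $R\le\pi/2$, then $\lambda\ge n\ge13$ and (26) holds. If $R>\pi/2$, then Poincaré's inequality on $S^n$ gives
$$n>\lambda\ge n\big(1-|B_R|/|S^n|\big)\ge13 .$$
By (4), condition (24) now follows from
$$13\Big(\frac12-\frac2{n-3}-\frac1n\Big)>\frac52+\frac2{n-3},$$
which is true for $n\ge13$. ∎

Combining Theorem 2 with (25), we also obtain the stability of the optimal domain.

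**Corollary 1.** *Let $2\le n\le9$ and $0<R\le\pi/2$. Then every open set $\Omega\subset S^n$ with $|\Omega|=|B_R|$ satisfies*
$$\Lambda(\Omega)-\Lambda(B_R)\ge C(n,R)\inf_{o\in S^n}|\Omega\,\triangle\,B_R(o)|^2 .$$
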